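\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\cp{\stackrel{p}{\to}}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}
\def\op{\mathrm{op}}
\def\eps{\varepsilon}
\def\cA{\mathcal A}

\title{\bf Detection Boundaries for High Dimensional White Noise Tests against Moving Averages with Normal Scale Mixture Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give detection boundaries for testing a $p$-dimensional series of length $n=O(p)$ against a first-order moving average with normal scale mixture innovations. The scatter matrix is well conditioned, and the lag coefficient has bounded norm and rank at most $k$, where $p=O(nk)$. For $p\asymp n$, the power function reported for the spatial-sign test is trivial when the squared Frobenius norm of this coefficient tends to zero. We show that the minimax boundary for multivariate $t_v$ innovations with $2<v<4$ is then $\min(1,k^{1/2}n^{1/2-2/v})$, which is $n^{-1/6}$ for $v=3$ and $k=1$. For nondegenerate finite normal scale mixtures the boundary is $(p/n)^{1/2}$, against $p/n$ for normal innovations. One test attains all these rates and keeps its level for every i.i.d.\ sequence.
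\end{abstract}

\noindent{\it Keywords:} Heavy tails, High-dimensional data, Minimax lower bound, Spatial sign, White noise test

\section{Introduction}

We ask how weak the serial correlation of a high dimensional, heavy-tailed time series can be before it becomes impossible to detect. Classical portmanteau tests (Hosking, 1980) need the dimension $p$ to be small relative to the length $n$. Two families of tests remove this restriction. Max-type tests use the largest sample autocorrelation (Chang, Yao and Zhou, 2017; Chen, Song and Feng, 2025). Sum-type tests estimate squared Frobenius norms of autocovariance matrices (Li et al., 2019; Feng, Liu and Ma, 2022; Chang et al., 2026). The lower bounds of Feng, Liu and Ma (2022) and Chen, Song and Feng (2025) concern the first family: they show that $(\log p/n)^{1/2}$ is the optimal rate for the largest entry.

For heavy-tailed data, Paindaveine and Verdebout (2016) studied a sum-type statistic of spatial signs. Zhao, Chen and Wang (2023) extended it to elliptical distributions and gave its power against a first-order moving average when $p\asymp n$. Its efficiency relative to the sum-type test of Feng, Liu and Ma (2022) is at least one, and is about $2.54$ for $t_3$ innovations. Both power functions have the detection rate $p/n$ for the squared Frobenius norm of the lag coefficient. In the location problem, weighting the signs by inverse norms gains a further constant factor (Feng, Liu and Ma, 2021). One might therefore expect that only the constant can be improved here.

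We show that the rate itself can be improved, and we find the optimal rate for each of the three distributions treated by Zhao, Chen and Wang (2023): the normal, the multivariate $t$ and the normal mixture. We use their moving average model, with normal scale mixture innovations of finite variance and Conditions (C1)--(C3) below. For $p\asymp n$ and a lag coefficient of fixed rank, the rate $p/n$ can be beaten if and only if the innovations have an infinite fourth moment. For $t_v$ innovations with $2<v<4$ the gain is a power of $n$. It comes from one inner product, between the spatial signs that follow two very large observations. For finite normal scale mixtures there is a different gain, which needs no restriction on the rank and is unbounded when $p/n\to\infty$. It comes from the norms of consecutive observations. Chang et al.\ (2026) remove such a term from their statistic to control its size, and remark that some signal may be lost in this way.

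Several earlier ideas are related. In fixed dimension, sample autocorrelations converge faster when the variance is infinite (Davis and Resnick, 1986), whereas our improvement occurs at finite variance. In weighted principal component analysis with known noise levels, Hong, Fessler and Balzano (2018) obtain a recovery condition involving the fourth powers of the samples' signal-to-noise amplitudes. Fourth powers arise here for a similar reason. Autocorrelations of squares go back to McLeod and Li (1983). Our test combines $U$-statistics of the type of Chen and Qin (2010), self-normalization under sign symmetry (Efron, 1969), and averaging of e-values (Vovk and Wang, 2021). The lower bound uses the Gaussian second moment calculation of Cai and Ma (2013), with conditioning as in Perry et al.\ (2018). Its main step, Lemma \ref{lem:w}, is a noisy and heteroscedastic relative of the comparison of Gaussian matrix products with Gaussian matrices by Li and Woodruff (2021).

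Section 2 presents the test, its size and power, and the lower bound. Section 3 compares the resulting boundaries with the rate of the spatial-sign test. The proofs of the theorems are in Section 4.

\section{Test Procedure}

We observe $\eps_1,\dots,\eps_n\in\mathbb R^p$. The null hypothesis $H_0$ is that they are i.i.d. The alternative is
\begin{align}\label{model}
H_1:\ \eps_t=A_0e_t+A_1e_{t-1},\qquad e_t=\tau_t^{1/2}z_t,\qquad A_1\ne0,
\end{align}
where $z_t\sim N(0,I_p)$ and $\tau_t\sim G$ are all independent. Write $U(x)=x/\|x\|$, with $U(0)=0$. Model (\ref{model}) is the alternative of Zhao, Chen and Wang (2023) with radius $r_t=\tau_t^{1/2}\|z_t\|$ and direction $U(z_t)$. Let $\Sigma_0=A_0A_0^\top$, $\Sigma_1=A_1A_1^\top$ and $\tau\sim G$. We use the following conditions.
\begin{itemize}
\item[(C1)] {\it (Scale distribution)} $G$ is a fixed law on $(0,\infty)$ with $E\tau<\infty$ and $E\tau^{-2}<\infty$.
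\item[(C2)] {\it (Coefficients)} For a fixed $\kappa\ge1$, the singular values of $A_0$ lie in $[\kappa^{-1},\kappa]$ and $\|A_1\|_\op\le\kappa$.
\item[(C3)] {\it (Dimension)} $n\to\infty$ and $n=O(p)$.
\end{itemize}
The lag-one autocovariance is $E(\tau)A_1A_0^\top$, so its squared Frobenius norm has the order of $\tr(\Sigma_1)$. The innovations have a finite fourth moment if and only if $E\tau^2<\infty$.

Given the scales, $\eps_t$ has covariance $\tau_t\Sigma_0+\tau_{t-1}\Sigma_1$. A large shock therefore changes both the shape and the size of the next observation. We add statistics for these two effects to one for the autocovariance of the signs.

Let $m=\lfloor n/12\rfloor\ge2$, and form the pairs
\[
(X_i,Y_i)=(\eps_{3i-2},\eps_{3i-1}),\qquad i=1,\dots,4m.
\]
They are i.i.d.\ under (\ref{model}). Split them into halves $I_1=\{1,\dots,2m\}$ and $I_2=\{2m+1,\dots,4m\}$. Let $i_h$ be the first index in $I_h$ at which $\|X_i\|$ is largest, and put
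\[
T_E=\frac{\{U(Y_{i_1})^\top U(Y_{i_2})\}^2}{(2m)^{-2}\sum_{i\in I_1}\sum_{i'\in I_2}\{U(Y_i)^\top U(Y_{i'})\}^2}.
\]
Here and below $0/0=0$. Next, write $\nabla_jf(X)=f(X_{2j-1})-f(X_{2j})$, and likewise for $Y$. For $j=1,\dots,2m$ define
\begin{align*}
Z_{1j}&=\nabla_jU(X)\,\{\nabla_jU(Y)\}^\top,\\
Z_{2j}&=p^{-1}\nabla_j\|X\|^2\cdot\nabla_j\{U(Y)U(Y)^\top\},\\
Z_{3j}&=\nabla_j\|X\|^2\cdot\nabla_j\|Y\|^2\cdot
\mathbb I\left\{\big|\nabla_j\|Y\|^2\big|\le n^{-1/4}(\|Y_{2j-1}\|^2+\|Y_{2j}\|^2)\right\}.
\end{align*}
With $J_1=\{1,\dots,m\}$, $J_2=\{m+1,\dots,2m\}$ and the Frobenius inner product, set
\begin{align}\label{stat}
T_{lh}=\frac{\big(\sum_{i<j;\ i,j\in J_h}\langle Z_{li},Z_{lj}\rangle\big)^2}{\sum_{i<j;\ i,j\in J_h}\langle Z_{li},Z_{lj}\rangle^2},
\qquad
T=\frac17\Big(T_E+\sum_{l=1}^3\sum_{h=1}^2T_{lh}\Big).
\end{align}
We reject $H_0$ when $T\ge1/\alpha$. The test uses no knowledge of $G$, $A_0$ or the rank of $A_1$.

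\begin{theorem}\label{th1}
If $\eps_1,\dots,\eps_n$ are exchangeable, then $ET\le1$ and $P(T\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$. The same holds for the average of $T_E,T_{11},T_{12},T_{21},T_{22}$ when $\eps_t=\sigma_t\xi_t$, with $\xi_t$ i.i.d.\ and $\{\sigma_t\}$ any positive process independent of $\{\xi_t\}$.
\end{theorem}

Applied to a random permutation of the data, Theorem \ref{th1} shows that the permutation $p$-value of $T$ is at most $1/T$. The permutation test is thus at least as powerful, and may be used in place of the threshold $1/\alpha$. We turn to the power.

\begin{theorem}\label{th2}
Assume (\ref{model}) and (C1)--(C3). Then $T\cp\infty$ along every sequence $(A_0,A_1)$ for which one of the following holds:
\begin{itemize}
\item[(a)] $n\,\tr(\Sigma_1)/p+nE\min\{\tau^2\tr(\Sigma_1^2)/p,\,1\}\to\infty$;
\item[(b)] $G$ has finite support with at least two points, and $n\,\tr^2(\Sigma_1)/p\to\infty$.
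\end{itemize}
In case (a), the statistics $T_{31}$ and $T_{32}$ are not needed.
\end{theorem}

So the gain in (a) is also available to a test that remains valid under scalar stochastic volatility.

To state the converse, let $\rho>0$ and $1\le k\le p$ depend on $n$, and define
\begin{align*}
\cA(\rho,k)&=\{(A_0,A_1):\ \text{(C2) holds},\ \mathrm{rank}(A_1)\le k,\ \tr(\Sigma_1)\ge\rho\},\\
\Lambda(\rho,k)&=\frac{n\rho}{p}+nE\min\Big\{\frac{\tau^2\rho^2}{pk},\,1\Big\}.
\end{align*}
On $\cA(\rho,k)$ we have $\tr(\Sigma_1^2)\ge\rho^2/k$. Under (C1) and (C3), Theorem \ref{th2}(a) therefore shows that the power tends to one uniformly on $\cA(\rho,k)$ whenever $\Lambda(\rho,k)\to\infty$.

\begin{theorem}\label{th3}
Assume (C1), $n,p\to\infty$ and $\rho=o(k)$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\Lambda(\rho,k)\to0$, and $G$ is a point mass or has a density of bounded variation on $\mathbb R$;
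\item[(b)] $\Lambda(\rho,1)\to0$.
\end{itemize}
Let $\psi_n$ be any tests, possibly depending on $G,\rho,k$, that have level $\alpha$ whenever $A_1=0$ and $A_0$ is a positive multiple of $I_p$. Then
\[
\limsup_{n\to\infty}\ \inf_{(A_0,A_1)\in\cA(\rho,k)}E_{A_0,A_1}\psi_n\le\alpha .
\]
\end{theorem}

For the laws in (a), the same quantity $\Lambda(\rho,k)$ governs both bounds. Since $\Lambda(\rho,k)\le\Lambda(\rho,1)\le k\Lambda(\rho,k)$, the bounds also match for every $G$ in (C1) when $k$ is bounded and $\rho\to0$. For growing $k$, Theorem \ref{th2}(b) shows that the assumption on $G$ in (a) cannot be dropped.

\section{Comparisons}

For $p/n\to\gamma\in(0,\infty)$ and local alternatives with $\tr(\Sigma_1)=O(1)$, Zhao, Chen and Wang (2023) report that the lag-one spatial-sign test has limiting power
\begin{align}\label{ss}
\beta_S=\lim\Phi\Big(-z_\alpha+\frac{c_1^2\,n\|A_1A_0^\top\|_F^2}{\sqrt2\,\tr(\Sigma_0^2)}\Big),\qquad c_1=E(r_t)E(r_t^{-1}).
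\end{align}
We quote this only for comparison. Under (C1) and (C2) the shift in (\ref{ss}) has order $n\,\tr(\Sigma_1)/p$, so $\beta_S=\alpha$ whenever $\tr(\Sigma_1)\to0$. The next result says when this limitation is shared by all tests.

\begin{corollary}
Assume (C1), $p\asymp n$, and that $k$ is fixed. There are a sequence $\rho\to0$ and level $\alpha$ tests with power tending to one uniformly on $\cA(\rho,k)$ if and only if $E\tau^2=\infty$.
\end{corollary}

Indeed, if $E\tau^2<\infty$, then $\Lambda(\rho,1)=O(\rho+\rho^2)$ and Theorem \ref{th3}(b) applies. If $E\tau^2=\infty$, monotone convergence gives $\Lambda(\rho,k)\to\infty$ for each fixed $\rho>0$, and hence for some sequence $\rho\to0$.

Now assume (C3) and $p=O(nk)$. The latter is automatic if $p\asymp n$ or $k=p$. Call $\rho^*$ the \emph{detection boundary} if the conclusion of Theorem \ref{th3} holds when $\rho/\rho^*\to0$, and our test is uniformly consistent on $\cA(\rho,k)$ when $\rho/\rho^*\to\infty$. The second requirement concerns $\rho\le\kappa^2k$, since the class is otherwise empty. Each $\rho^*$ below is $O(p/n)$, so $\rho=o(\rho^*)$ implies $\rho=o(k)$.

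\begin{itemize}
\item[(1)] {\it Normal distribution.} Here $G$ is a point mass, and $n\rho/p\le\Lambda(\rho,k)\le(n\rho/p)\{1+O(\rho/k)\}$. Hence $\rho^*=p/n$.

\item[(2)] {\it Multivariate $t_v$ distribution, $v>2$.} Here $\tau=v/\chi_v^2$ satisfies (C1). Its density is bounded and unimodal, so it has bounded variation. Since $P(\tau>y)\asymp y^{-v/2}$ for large $y$, as $x\to0$ we have
\[
E\min(x\tau^2,1)\asymp x^{v/4}\ \ (v<4),\qquad x\log(1/x)\ \ (v=4),\qquad x\ \ (v>4).
\]
Taking $x=\rho^2/(pk)$ gives the boundaries in Table \ref{tab}.

\item[(3)] {\it Finite normal scale mixture with at least two distinct scales.} If $\rho=o\{(p/n)^{1/2}\}$, then $\Lambda(\rho,1)\to0$ by (C3). Theorems \ref{th2}(b) and \ref{th3}(b) give $\rho^*=(p/n)^{1/2}$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Detection boundaries for $\tr(\Sigma_1)$ when $n=O(p)$ and $p=O(nk)$.}\label{tab}
\medskip
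\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline\hline
Innovations & $\rho^*$ & $\rho^*$ for $p\asymp n$, $k=1$\\ \hline
Normal, or $t_v$ with $v>4$ & $p/n$ & $1$\\
$t_4$ & $\min\{p/n,\ (pk)^{1/2}(n\log n)^{-1/2}\}$ & $(\log n)^{-1/2}$\\
$t_v$ with $2<v<4$ & $\min\{p/n,\ (pk)^{1/2}n^{-2/v}\}$ & $n^{1/2-2/v}$\\
Finite normal scale mixture & $(p/n)^{1/2}$ & $1$\\
\hline\hline
\end{tabular}
\end{table}

For example, take $t_3$ innovations, $p=n$, $A_0=I_p$, and any $A_1$ of rank one with $n^{-1/6}\ll\tr(\Sigma_1)\ll1$. Then (\ref{ss}) equals $\alpha$, while our power tends to one. In fact $T_E$ alone is consistent, as noted at the end of Section 4.2. No test can improve $n^{-1/6}$ uniformly over rank-one matrices, and a gain over $p/n$ persists for all $k=o(n^{1/3})$.

These comparisons concern rates. We do not identify optimal constants, and we make no claim about power in small samples.

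\section{Appendix}

The positive constants $c,C$ may change from line to line and do not depend on $n$.

\subsection{Proof of Theorem \ref{th1}}

Under exchangeability, permuting the $Y_i$ while fixing the $X_i$ preserves the joint law. Swapping $Y_{2j-1}$ and $Y_{2j}$ changes the sign of $Z_{lj}$ and leaves the other $Z_{lj'}$ unchanged. Averaging the numerator of $T_{lh}$ over all combinations of swaps gives its denominator, which is invariant. Thus $ET_{lh}\le1$.

Permuting the $Y_i$ within $I_1$ and within $I_2$ fixes $i_1$, $i_2$ and the denominator of $T_E$. The numerator averages to the denominator, so $ET_E\le1$. Markov's inequality gives the level.

If $\eps_t=\sigma_t\xi_t$, the signs $U(Y_i)=U(\xi_{3i-1})$ are i.i.d.\ and independent of the $X_i$. The five listed statistics use the $Y_i$ only through these signs, so the same argument applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

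We identify matrices with vectors when convenient. A tilde denotes an independent copy, and $|\cdot|_r$ is the $L^r$ norm. For a random vector $Z$ put
\[
d(Z)=\|E(ZZ^\top)\|_F=(E\langle Z,\tilde Z\rangle^2)^{1/2}.
\]
Monotonicity of the Frobenius norm on positive semidefinite matrices, its convexity, and the Cauchy--Schwarz inequality give, respectively,
\begin{align}\label{d}
d\Big(\sum_{r=1}^4Z_r\Big)\le4\sum_{r=1}^4d(Z_r),\qquad d(Z)\le E\,d(Z\mid\mathcal G),\qquad
d(f\otimes g)\le|\langle f,\tilde f\rangle|_4\,|\langle g,\tilde g\rangle|_4 .
\end{align}
Here $d(Z\mid\mathcal G)$ is computed under the conditional law, and $f,g$ may be dependent.

\begin{lemma}\label{lem:u}
Let $Z_1,\dots,Z_m$ be independent, $\mu=\sum_jEZ_j$ and $d=\sum_jd(Z_j)$. If $\|\mu\|^2/d\to\infty$, then
$(\sum_{i<j}\langle Z_i,Z_j\rangle)^2/\sum_{i<j}\langle Z_i,Z_j\rangle^2\cp\infty$.
\end{lemma}

\noindent{\it Proof.} Put $\mu_j=EZ_j$ and $d_j=d(Z_j)$. Then $\|\mu_j\|^2\le d_j$, $E\langle Z_j,x\rangle^2\le d_j\|x\|^2$, and $E\langle Z_i,Z_j\rangle^2\le d_id_j$ for $i\ne j$. The sum $\sum_{i<j}\langle Z_i,Z_j\rangle$ has mean $\|\mu\|^2/2+O(d)$. By Hoeffding's decomposition its variance is at most
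\[
\sum_jE\langle Z_j,\mu-\mu_j\rangle^2+\sum_{i<j}d_id_j\le2d(\|\mu\|^2+d)+d^2.
\]
So the sum is $\{1/2+o_p(1)\}\|\mu\|^2$, while the denominator is $O_p(d^2)$. \hfill$\Box$

\medskip
We use the following Gaussian facts. If $f$ is a polynomial of degree at most two in Gaussian variables, then $|f|_r\le C_r|f|_2$ by hypercontractivity. If $f\ne0$, the inequality of Carbery and Wright (2001) gives
\begin{align}\label{cw}
P(|f|\le x|f|_2)\le Cx^{1/2},\qquad x>0.
\end{align}
If $X\sim N(0,V)$ with $V\succeq bI_p$, $b>0$, and $Q\succeq0$, then for fixed $r$ and large $p$,
\begin{align}\label{g}
|X^\top QX|_r\le C_r\tr(QV),\qquad |X^\top\tilde X|_r\le C_r\|V\|_F,\qquad \big|\|X\|^{-2}\big|_r\le\frac{C_r}{bp}.
\end{align}
The last bound holds because $\|X\|^2$ stochastically dominates $b\chi_p^2$.

Write $\rho_1=\tr(\Sigma_1)$, $\lambda=\tr(\Sigma_1^2)/p\le\kappa^4$ and $\Gamma=A_1A_0^\top$. A generic pair is $X=A_0e_1+A_1e_0$, $Y=A_0e_2+A_1e_1$. Given the scales it is jointly normal, with
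\[
V_X=\tau_1\Sigma_0+\tau_0\Sigma_1,\qquad V_Y=\tau_2\Sigma_0+\tau_1\Sigma_1,\qquad \cov(Y,X)=\tau_1\Gamma.
\]
By (\ref{g}) and H\"older's inequality, given the scales,
\begin{align}\label{u}
|U(X)^\top U(\tilde X)|_8\le\frac{C}{\sqrt p}\Big(1+\sqrt\lambda\,\frac{\tau_0}{\tau_1}\Big),\qquad
|U(Y)^\top U(\tilde Y)|_8\le\frac{C}{\sqrt p}\Big(1+\sqrt\lambda\,\frac{\tau_1}{\tau_2}\Big).
\end{align}
Note that
\begin{align}\label{int}
(1+\tau_0/\tau_1)(1+\tau_1/\tau_2)=1+\tau_0/\tau_1+\tau_1/\tau_2+\tau_0/\tau_2
\end{align}
is integrable by (C1). After passing to subsequences, it is enough to treat three cases.

\medskip\noindent{\bf Case 1: $n\rho_1/p\to\infty$.}
By (C2) and (C3), $\|\Gamma\|_F^2\asymp\rho_1\to\infty$. Expand $Z_{1j}$ into four products. Then (\ref{d}), (\ref{u}) and (\ref{int}) give $d(Z_{1j})\le C/p$.

By symmetry, $EZ_{1j}=2E\{U(X)U(Y)^\top\}$. Given the scales, $Y^\top\Gamma X$ has mean $\tau_1\|\Gamma\|_F^2$ and variance at most
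\[
2\tr(\Gamma V_X\Gamma^\top V_Y)\le C(\tau_0+\tau_1)(\tau_1+\tau_2)\|\Gamma\|_F^2.
\]
The conditional mean of $(\|X\|\|Y\|)^{-1}$ is at least $cp^{-1}\{(\tau_0+\tau_1)(\tau_1+\tau_2)\}^{-1/2}$ by Jensen's inequality. Its conditional $L^2$ norm is at most $Cp^{-1}(\tau_1\tau_2)^{-1/2}$. Splitting $Y^\top\Gamma X$ into its conditional mean and the remainder, and using (\ref{int}), we get
\[
\langle EZ_{1j},\Gamma^\top\rangle=2E\frac{Y^\top\Gamma X}{\|X\|\|Y\|}\ge\frac{c\|\Gamma\|_F^2-C\|\Gamma\|_F}{p}.
\]
Thus $\|EZ_{1j}\|_F^2\ge c\rho_1/p^2$. The ratio $\|\mu\|^2/d$ in Lemma \ref{lem:u} is at least $cm\rho_1/p$, so $T_{11}\cp\infty$.

\medskip\noindent{\bf Case 2: $n\rho_1/p=O(1)$ and $nE\min(\lambda\tau^2,1)\to\infty$.}
Here $\lambda\le\kappa^2\rho_1/p\le C/n$. The denominator of $T_E$ has mean $d\{U(Y)\}^2$, which is at most $C/p$ by (\ref{d}) and (\ref{u}). It therefore suffices to show that
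\begin{align}\label{goal}
\max\big[T_{21},\ T_{22},\ p\{U(Y_{i_1})^\top U(Y_{i_2})\}^2\big]\cp\infty.
\end{align}
Let $s_i=\tau_{3i-2}$ be the scale shared by $X_i$ and $Y_i$. Put $S_h=\sum_{i\in I_h}s_i^2$ and $M_h=\max_{i\in I_h}s_i$. For some deterministic $L_n\to\infty$, with probability tending to one,
\begin{align}\label{good}
\max_i\max(s_i,\tau_{3i-3})\le n,\quad \sum_j(1+s_{2j-1})(1+s_{2j})\le Cn,\quad S_h\ge cn,\quad\lambda S_h\ge L_n
\end{align}
for $h=1,2$. The first three bounds follow from $E\tau<\infty$ and the law of large numbers. The last holds because $\sum_{i\in I_h}\min(\lambda s_i^2,1)$ has a diverging mean and a variance no larger than its mean.

Condition on all $s_i$ and $\tau_{3i-3}$. It is enough to prove (\ref{goal}) along any sequence of values satisfying (\ref{good}). The pairs remain independent. Put $w_i=\|X_i\|^2/p$, and let $E_\tau$ denote expectation given all the scales. By (\ref{good}),
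\begin{align}\label{norms}
E_\tau w_i\le C(1+s_i),\qquad E_\tau\|Y_i\|^2\le Cp(1+\tau_{3i-1}).
\end{align}
Along a further subsequence one of the following two situations occurs.

\smallskip\noindent{\it (i) $\lambda S_h/(1+\lambda M_h^2)\to\infty$ for some $h$.}
Let $R_i=Y_i^\top\Sigma_1Y_i$, $Q_i=R_i/\|Y_i\|^2$ and $b_i=E_\tau R_i$. Then $s_ip\lambda\le b_i\le\kappa^2\rho_1(\tau_{3i-1}+s_i)$. By (\ref{g}), $E_\tau Q_i\le Cb_i/(p\tau_{3i-1})$, and so $EQ_i\le C(1+s_i)/n$. On the other hand, the Cauchy--Schwarz and H\"older inequalities, with (\ref{g}) and (\ref{norms}), give
\[
b_i^2\le E_\tau(w_iQ_i)\,E_\tau(R_i\|Y_i\|^2/w_i)\le E_\tau(w_iQ_i)\,Cb_i\,p(1+\tau_{3i-1})/s_i .
\]
Hence $E(w_iQ_i)\ge c\lambda s_i^2$. For $\mu=\sum_{j\in J_h}EZ_{2j}$, independence of the pairs and (\ref{good}) yield
\[
\langle\mu,\Sigma_1\rangle=\sum_{j\in J_h}E\{(w_{2j-1}-w_{2j})(Q_{2j-1}-Q_{2j})\}\ge c\lambda S_h-C.
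\]
Since $\|\Sigma_1\|_F^2=p\lambda$ and $\lambda S_h\to\infty$, we obtain $\|\mu\|_F^2\ge c\lambda S_h^2/p$.

Up to signs, $Z_{2j}$ is a sum of the four terms $w_iU(Y_{i'})U(Y_{i'})^\top$ with $i,i'\in\{2j-1,2j\}$. By (\ref{d}), (\ref{g}), (\ref{u}) and (\ref{norms}), the value of $d$ for each of them is at most
\[
\frac Cp(1+s_i)^2\,E\big(1+\sqrt\lambda\,s_{i'}/\tau\big)^2\le\frac Cp(1+s_i^2)(1+\lambda M_h^2).
\]
Using $S_h\ge cn$, we find $\sum_{j\in J_h}d(Z_{2j})\le CS_h(1+\lambda M_h^2)/p$. Lemma \ref{lem:u} gives $T_{2h}\cp\infty$.

\smallskip\noindent{\it (ii) $\lambda S_h/(1+\lambda M_h^2)=O(1)$ for both $h$.}
Then
\begin{align}\label{ext}
\lambda M_h^2\to\infty,\qquad S_h=O(M_h^2),\qquad h=1,2,
\end{align}
and in particular $M_h/\sqrt n\to\infty$. With probability tending to one,
\[
cs_i\le w_i\le C(s_i+\sqrt n)\quad\text{for all }i.
\]
The lower bound follows from chi-square tail bounds and (C3). For the upper bound use
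\[
\|X_i\|^2\le2\kappa^2s_i\|z_{3i-2}\|^2+2n\|A_1z_{3i-3}\|^2
\]
and $P(\|A_1z_t\|^2>\sqrt n\,\rho_1)\le Cn^{-2}$, which follows from (\ref{g}). Consequently, for a constant $c_0>0$, the index $i_h$ lies with probability tending to one in
\[
\mathcal C_h=\{i\in I_h:s_i\ge c_0M_h\}.
\]
This set is nonrandom under our conditioning, and its size is bounded by (\ref{ext}).

Fix $i\in\mathcal C_1$ and $i'\in\mathcal C_2$. We have $E_\tau(Y_i^\top Y_{i'})^2\ge s_is_{i'}p\lambda\ge c_0^2\,p\lambda M_1M_2$. By (\ref{cw}) and (\ref{ext}), $(Y_i^\top Y_{i'})^2/p\cp\infty$. By (\ref{norms}), $\|Y_i\|^2\|Y_{i'}\|^2=O_p(p^2)$. So $p\{U(Y_i)^\top U(Y_{i'})\}^2\cp\infty$, and a union bound over $\mathcal C_1\times\mathcal C_2$ proves (\ref{goal}).

\medskip\noindent{\bf Case 3: $n\rho_1/p=O(1)$ and (b) holds.}
The scales are now bounded. Given them, $\|Y_i\|^2/\tr(\Sigma_0)$ has mean $\tau_{3i-1}+O(1/n)$ and eighth central moment $O(p^{-4})$. By Markov's inequality and (C3), with probability tending to one it is within $2n^{-1/3}$ of $\tau_{3i-1}$ for every $i$. On this event, for large $n$, the indicator in each $Z_{3j}$ equals $\mathbb I(\tau_{6j-4}=\tau_{6j-1})$. Let $Z_j'$ be $Z_{3j}$ with the latter indicator. The $Z_j'$ are i.i.d.

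For a generic pair and each support point $y$ of $G$,
\[
\cov(\|X\|^2,\|Y\|^2\mid\tau_2=y)=\var(\tau)\tr(\Sigma_0)\rho_1+2E(\tau^2)\|\Gamma\|_F^2\ge cp\rho_1.
\]
Hence $EZ_j'\ge cp\rho_1$. Given scales with $\tau_{6j-4}=\tau_{6j-1}$, the variable $\nabla_j\|Y\|^2$ has mean $O(\rho_1)$ and variance $O(p)$. By hypercontractivity and the Cauchy--Schwarz inequality, $d(Z_j')=EZ_j'^2\le Cp^2(p+\rho_1^2)$. The ratio $\|\mu\|^2/d$ in Lemma \ref{lem:u} is at least $cm\rho_1^2/(p+\rho_1^2)\to\infty$. Thus $T_{31}\cp\infty$. \hfill$\Box$

\medskip
For $t_v$ innovations with $2<v<4$, the tail of $\tau$ gives $S_h=O_p(n^{4/v})$ and $M_h^{-2}=O_p(n^{-4/v})$. In Case 2 we have $\lambda n^{4/v}\to\infty$, so (\ref{ext}) holds in probability. The argument in (ii) then shows that $T_E\cp\infty$, as claimed in Section 3.

\subsection{Proof of Theorem \ref{th3}}

If $V_1,V_2\succeq I$, the sum of the two Kullback--Leibler divergences between $N(0,V_1)$ and $N(0,V_2)$ is $\frac12\tr\{(V_1-V_2)V_2^{-1}(V_1-V_2)V_1^{-1}\}$. Hence
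\begin{align}\label{kl}
\mathrm{KL}\{N(0,V_1),N(0,V_2)\}\le\tfrac12\|V_1-V_2\|_F^2 .
\end{align}
The next lemma allows a random Wishart covariance to be replaced by its mean.

\begin{lemma}\label{lem:w}
Let $K\succeq0$ be $n\times n$, let $W=\sum_{j=1}^kx_jx_j^\top$ with $x_j$ i.i.d.\ $N(0,K)$, and let $h_1,\dots,h_q\in[0,1]$. If $k\,\tr(K)\le\eta$ and $qk\,\tr(K^2)\le\eta$, then
\[
\TV\Big\{E_W\bigotimes_{i=1}^qN(0,I+h_iW),\ \bigotimes_{i=1}^qN(0,I+h_ikK)\Big\}\le C\sqrt\eta
\]
for a universal constant $C$.
\end{lemma}

\noindent{\it Proof.} We may assume $0<\eta\le1/16$. Put $D=W-kK$. Gaussian fourth moments give
\begin{align*}
E\|K^{1/2}DK^{1/2}\|_F^2&=k\{\tr^2(K^2)+\tr(K^4)\}\le2k\,\tr^2(K^2),\\
E\,\tr(D^2K)&=k\{\tr(K)\tr(K^2)+\tr(K^3)\}\le2k\,\tr(K)\tr(K^2).
\end{align*}
By Markov's inequality, the event
\[
\mathcal E=\big\{\tr(W)\le\tfrac12,\quad q^2k\|K^{1/2}DK^{1/2}\|_F^2\le\eta,\quad qk\,\tr(D^2K)\le\eta\big\}
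\]
has probability at least $1-6\eta$. On it, $\|D\|_\op\le1/2$. Conditioning the mixing law on $\mathcal E$ changes the mixture by at most $6\eta$ in total variation. Let $L$ be the likelihood ratio of the conditioned mixture with respect to the product law, and let $E_0$ be expectation under the product law.

Put $R_i=h_i(I+h_ikK)^{-1}$, which commutes with $K$ and satisfies $0\preceq R_i\preceq I$. Put $D_i=R_i^{1/2}DR_i^{1/2}$, and let primes denote an independent copy of $W$ and its functions. Gaussian integration gives
\[
E_0L^2=P(\mathcal E)^{-2}\,E\Big\{\mathbb I_{\mathcal E}\mathbb I_{\mathcal E'}\prod_{i=1}^q\det(I-D_iD_i')^{-1/2}\Big\}.
\]
For any square matrix $M$ with $\|M\|_\op\le1/2$, the power series of the logarithm gives
\begin{align}\label{ld}
-\log\det(I-M)\le\tr(M)+\|M\|_F^2.
\end{align}
On $\mathcal E\cap\mathcal E'$ we have $W'^2\preceq W'/2$ and $k^2K^2\preceq kK/2$. Therefore
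\begin{align*}
\|D_iD_i'\|_F^2&\le2\|DR_iW'\|_F^2+2k^2\|DR_iK\|_F^2\\
&\le\tr(R_iD^2R_iW')+k\,\tr(D^2K)\\
&\le\tr(R_iD^2R_iD')+2k\,\tr(D^2K).
\end{align*}
With $B=\sum_iR_i(D+D^2)R_i$, it follows from (\ref{ld}) that on $\mathcal E\cap\mathcal E'$,
\[
\prod_i\det(I-D_iD_i')^{-1/2}\le\exp\{\tfrac12\tr(BD')+\eta\}.
\]
Let $F=K^{1/2}BK^{1/2}$. On $\mathcal E$,
\[
\sqrt k\,\|F\|_F\le q\sqrt k\,\|K^{1/2}DK^{1/2}\|_F+q\sqrt k\,\tr(D^2K)\le2\sqrt\eta\le\tfrac12 .
\]
Drop $\mathbb I_{\mathcal E'}$ and integrate over $W'$. Using (\ref{ld}) again,
\[
E_{W'}\exp\{\tfrac12\tr(BD')\}=\{\det(I-F)\,e^{\tr(F)}\}^{-k/2}\le\exp(k\|F\|_F^2/2)\le e^{2\eta}.
\]
Thus $E_0L^2\le e^{3\eta}(1-6\eta)^{-2}\le1+C\eta$, and $E_0|L-1|\le C\sqrt\eta$. \hfill$\Box$

\medskip\noindent{\bf The prior.}
Let $q=\lfloor p/2\rfloor$, $q'=p-q$ and $a=2\rho/p$. Take independent standard Gaussian matrices $B_0,B_1,B_2$ of sizes $p\times q$, $q\times k$ and $q'\times k$. Let $O=O(B_0)$ be a $p\times q'$ matrix whose columns are an orthonormal basis of the orthogonal complement of the range of $B_0$. Set
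\[
A_0=I_p,\qquad A_1=\theta B_0B_1B_2^\top O^\top,\qquad\theta^2=\frac{a}{qq'k}.
\]
Then $\mathrm{rank}(A_1)\le k$. With probability tending to one, each $B_i$ has operator norm at most $3\sqrt p$, and then $\|A_1\|_\op^2\le C\rho/k\to0$.

If $B$ is standard Gaussian with $r$ rows and $M\neq0$ is fixed, then $\|BM\|_F^2/(r\|M\|_F^2)$ has mean one and variance at most $2/r$. Applying this three times gives
\[
\|A_1\|_F^2=\theta^2pqq'k\{1+o_p(1)\}=2\rho\{1+o_p(1)\}.
\]
So the prior gives $\cA(\rho,k)$ probability tending to one. It remains to show that the resulting mixture law of the data is within $o(1)$, in total variation, of a null law allowed in the theorem.

Let $\delta_t=(\tau_{t-1}/\tau_t)^{1/2}$, $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)$, and
\[
\eta_1=a\sum_t\delta_t^2,\qquad\eta_2=\frac{pa^2}{k}\sum_t\delta_t^4.
\]
Both (a) and (b) imply $\Lambda(\rho,k)\to0$. Since $\min(xy,1)\le(1+y)\min(x,1)$ for $x,y\ge0$,
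\begin{align}\label{eta}
E\eta_1=\frac{2n\rho}{p}E(\tau)E(\tau^{-1})\to0,\qquad E\min(\eta_2,1)\le(1+4E\tau^{-2})\Lambda(\rho,k)\to0.
\end{align}
In Steps 1 and 2 we condition on the scales and work with
\[
y_t=\tau_t^{-1/2}\eps_t=z_t+\delta_tA_1z_{t-1}.
\]
A conditional total variation distance that is $o_p(1)$ gives an unconditional distance $o(1)$, by convexity and bounded convergence.

\medskip\noindent{\bf Step 1: removing the autocorrelation and the low rank.}
Condition also on $B_0$, with $\|B_0\|_\op\le3\sqrt p$, and on $O^\top z_0,\dots,O^\top z_n$. This fixes $O^\top y_t=O^\top z_t$. Let $\Xi$ be the $n\times q'$ matrix with rows $(O^\top z_{t-1})^\top$, and let $B_0=\sum_{i=1}^q\sigma_if_ig_i^\top$ be a singular value decomposition. The remaining coordinates of the data are the $n$-vectors
\[
(f_i^\top y_t)_{t\le n}=(f_i^\top z_t)_{t\le n}+\theta\sigma_i\,\Delta\Xi B_2\,(B_1^\top g_i),\qquad i=1,\dots,q.
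\]
The vectors $(f_i^\top z_t)_{t\le n}$ and $B_1^\top g_i$ are independent and standard normal. Integrating them out first, and then $B_2$, gives the mixture in Lemma \ref{lem:w} with
\[
h_i=\frac{\sigma_i^2}{9p},\qquad K=9p\theta^2\Delta\Xi\Xi^\top\Delta.
\]
Given the scales and $B_0$, the matrix $\Xi$ is standard Gaussian. Put $K_0=E_\Xi K=9pa\Delta^2/(qk)$. Then
\[
k\,\tr(K_0)\le C\eta_1,\qquad qk\,\tr(K_0^2)\le C\eta_2,\qquad
qk^2E_\Xi\|K-K_0\|_F^2\le\frac{2qk^2}{q'}\tr^2(K_0)\le C\eta_1^2 .
\]
By (\ref{eta}), the quantities $k\,\tr(K)$, $qk\,\tr(K^2)$ and $qk^2\|K-K_0\|_F^2$ are all $o_p(1)$. Lemma \ref{lem:w}, followed by (\ref{kl}) and Pinsker's inequality, shows that the conditional law is within $o_p(1)$ of
\[
\bigotimes_{i=1}^qN(0,I_n+h_ikK_0)=\bigotimes_{i=1}^qN\Big(0,I_n+\frac aq\sigma_i^2\Delta^2\Big).
\]
This law does not depend on the $O^\top z_t$. At a cost of $o(1)$ we may therefore suppose that, given the scales and $B_0$, the $y_t$ are independent with laws $N(0,I_p+aq^{-1}\delta_t^2B_0B_0^\top)$.

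\medskip\noindent{\bf Step 2: removing the subspace.}
The law just obtained is that of $y_t=z_t+(a/q)^{1/2}\delta_tB_0\xi_t$, with independent $\xi_t\sim N(0,I_q)$. Now condition on the $\xi_t$ and integrate out $B_0$. The $p$ coordinate series of $\{y_t\}$ are then i.i.d.\ $N(0,I_n+W)$. As a function of the $\xi_t$, the matrix $W$ is Wishart with $q$ degrees of freedom and scale $K=(a/q)\Delta^2$. Here
\[
q\,\tr(K)=\eta_1,\qquad pq\,\tr(K^2)\le3\eta_1^2.
\]
Apply Lemma \ref{lem:w} with $(p,q)$ in place of $(q,k)$ and all $h_i=1$. It replaces the $y_t$ by independent $N\{0,(1+a\delta_t^2)I_p\}$ vectors at a cost of $o(1)$. The mixture law of the data is thus within $o(1)$ of the law of
\begin{align}\label{rad}
\eps_t^*=(\tau_t+a\tau_{t-1})^{1/2}z_t,\qquad t=1,\dots,n.
\end{align}

\medskip\noindent{\bf Step 3: removing the dependence of the norms.}
If $G$ is a point mass, (\ref{rad}) is the null law with $A_0=(1+a)^{1/2}I_p$.

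If $G$ has a density of bounded variation, the total variation distance between $G$ and its translate by $x>0$ is at most $Cx$. Put $\tau_t^*=\tau_t+a\tau_{t-1}$. The variables $\tau_0,\tau_1^*,\dots,\tau_{t-1}^*$ determine $\tau_{t-1}$, and given them $\tau_t^*$ has the law $G$ translated by $a\tau_{t-1}$. Coupling the coordinates one after another gives
\[
\TV\{\mathrm{law}(\tau_1^*,\dots,\tau_n^*),\,G^{\otimes n}\}\le Cna\,E\tau\to0.
\]
So (\ref{rad}) is within $o(1)$ of the null law with $A_0=I_p$. This settles (a).

Under (b), compare (\ref{rad}) with $\{\tau_t^{1/2}z_t\}$ given the scales. By (\ref{kl}) the divergence is at most $\frac12pa^2\sum_t\delta_t^4$. This is $o_p(1)$ by the second bound in (\ref{eta}) with $k=1$.

In every case the average power of $\psi_n$ under the prior is at most $\alpha+o(1)$. Since the prior gives $\cA(\rho,k)$ probability tending to one, the theorem follows. \hfill$\Box$

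\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. {\it Bernoulli} 19, 2359--2388.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.} 8, 233--248.
\item Chang, J., He, J., Li, W. and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.
\item Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. {\it Biometrika} 104, 111--127.
\item Chen, D., Song, F. and Feng, L. (2025). Rank based tests for high dimensional white noise. {\it Statist. Sinica} 35. arXiv:2204.08402.
\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38, 808--835.
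\item Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. {\it Ann. Statist.} 14, 533--558.
\item Efron, B. (1969). Student's $t$-test under symmetry conditions. {\it J. Amer. Statist. Assoc.} 64, 1278--1302.
\item Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it J. Bus. Econom. Statist.} 39, 807--815.
\item Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. arXiv:2211.02964.
\item Hong, D., Fessler, J. A. and Balzano, L. (2018). Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.
\item Hosking, J. R. M. (1980). The multivariate portmanteau statistic. {\it J. Amer. Statist. Assoc.} 75, 602--608.
\item Li, Y. and Woodruff, D. P. (2021). The product of Gaussian matrices is close to Gaussian. {\it Proceedings of APPROX/RANDOM 2021}.
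\item Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. {\it Ann. Statist.} 47, 3382--3412.
\item McLeod, A. I. and Li, W. K. (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. {\it J. Time Series Anal.} 4, 269--273.
\item Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. {\it Bernoulli} 22, 1745--1769.
\item Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. {\it Ann. Statist.} 46, 2416--2451.
\item Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. {\it Ann. Statist.} 49, 1736--1754.
\item Zhao, P., Chen, D. and Wang, Z. (2023). Spatial-sign based high dimensional white noises test. arXiv:2303.10641.
\end{list}

\end{document}
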